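# One Short Proof for the Dual Hashing-based Algorithms for Discrete Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete integral of a boolean formula is the total weight of its satisfying assignments. For $n$ variables and $p$-bit weights, de Colnet and Meel showed that two algorithms, WISH and SWITCH, estimate it within a factor $2\sqrt2$ with probability at least $1-\delta$, using respectively $\mathcal O(n\log(p)\log(n/\delta))$ and $\mathcal O(p\log(n)\log(p/\delta))$ calls to an NP oracle. They analyse the algorithms separately and appeal to 3-wise independence.

We give one elementary proof for both algorithms, with the same approximation factor and the same numbers of repetitions. It rests on two observations. First, given the same parity constraints, the two algorithms compute the same number. Second, the solution set of $k$ random parity constraints is distributed as the union of two buckets of a hash function with $k+1$ output bits. The only estimate on hashing that is then needed is an expected number of collisions.

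## 1 Introduction

In discrete integration, or weighted model counting, the input is a formula $F$ together with a weight function $\rho$, and the goal is the sum $\rho(F)$ of the weights of the solutions of $F$. Exact computation is #P-hard [10], but random hashing and an NP oracle suffice for approximate counting [9].

Hashing has been applied to weighted sums in several ways. Ermon et al. [5] introduced WISH, which optimizes under random parity constraints, and obtained a factor 16 from pairwise independence. Maity et al. [8] obtained factors approaching 4 for a variant over large alphabets. Dudek et al. [4] reduce products of literal weights to unweighted counting by adding variables. De Colnet and Meel [2] improved the factor for WISH to $2\sqrt2$, even with optima rounded to powers of two, and gave a dual algorithm, SWITCH, with the same guarantee. We know of no other analysis that reaches this guarantee for these algorithms.

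Our contribution is a simpler proof of that result, Theorems 1 and 2 of [2]. The original argument has two tracks, one for quantiles and one for tails. Each track has its own rectangle approximation, hashing lemma and amplification lemma. (This comparison is with the extended abstract; we did not have access to the appendix of the full version.) We make two changes.

- **One track.** Exchanging two finite sums turns the output of WISH into that of SWITCH. The quantiles of the weight distribution are never needed.
- **No higher moments.** One exact formula gives both probability bounds $(3/4)^2$ of [2]. The first follows by inspection and the second by counting collisions. We use no variance, no third moment and no 3-wise independence.

Several ingredients have precedents. Slicing the area under the tail function in either direction comes from [5,2], and Ermon et al. already read tail estimates off the medians of WISH. Factoring a random linear map through a larger space is a technique of Alon et al. [1]. Jaber et al. [7] merge buckets two at a time, and the squaring bound in our proof of Lemma 1(a) is essentially the base-zero case of their Lemma 3. What we add is the identity between the two outputs, and the observation that a single merging step gives both constants. The only result we use without proof is Hoeffding's inequality.

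Section 2 fixes notation, and Section 3 contains the deterministic part of the argument. Section 4 presents the algorithms and their guarantees, and Section 5 concludes. The three remaining proofs are given in full in the appendix.

## 2 Preliminaries and Notations

Let $F$ have $n\ge1$ variables. We view assignments as vectors of $\mathbb F_2^n$, and call $\sigma$ a *witness* if $\sigma\models F$. Throughout, $0<\delta<1$, the maximum of the empty set is $0$, and logarithms inside $\mathcal O(\cdot)$ are taken to be at least 1.

**Weights and tails.** As in [2], the weights $\rho(\sigma)$ are computable in polynomial time and lie in $[2^{-p},1]$, with $p\ge1$. General $p$-bit weights lie in $[2^{-p},2^p]$, and reduce to this case on dividing them by $2^p$ and doubling $p$. We write $\rho(F)=\sum_{\sigma\models F}\rho(\sigma)$ and, for $0\le i\le p$,

$$S_i=\{\sigma:\sigma\models F,\ \rho(\sigma)\ge2^{-i}\},\qquad \tau_i=|S_i|.$$

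Thus $S_0\subseteq\dots\subseteq S_p$.

**XOR hash functions.** The family $H_{\rm xor}(n,k)$ consists of the maps $\sigma\mapsto A\sigma+b$ from $\mathbb F_2^n$ to $\mathbb F_2^k$. In a uniform member, all entries of $A$ and $b$ are independent fair bits. Distinct $\sigma,\sigma'$ have the same image with probability $2^{-k}$, because $A(\sigma+\sigma')$ is uniform.

**Medians.** The median of $T$ numbers is the $\lceil T/2\rceil$-th largest. Other conventions are covered at the end of the appendix.

**Hoeffding's inequality [6].** If $T$ independent events each have probability at least $\frac12+\gamma$, where $\gamma>0$, then the probability that at most $T/2$ of them occur is at most $e^{-2\gamma^2T}$.

## 3 A Common Framework for the Two Estimates

Define

$$a_i=2^{-i-1}\ \ (0\le i<p),\quad a_p=2^{-p},\qquad\quad c_0=1,\quad c_k=2^{k-1}\ \ (1\le k\le n).$$

These coefficients satisfy

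$$\sum_{j=i}^{p}a_j=2^{-i},\qquad\sum_{j=0}^{k}c_j=2^k.\tag{1}$$

### 3.1 From discrete integration to a sum of tails

Suppose that the weight of a witness, rounded down to a power of two, is $2^{-i}$. The witness belongs to $S_j$ exactly when $j\ge i$, so by (1) it contributes $2^{-i}$ to $\sum_j a_j\tau_j$. Rounding loses at most half of each weight. Hence

$$\frac{\rho(F)}2\ \le\ \sum_{i=0}^p a_i\tau_i\ \le\ \rho(F).\tag{2}$$

### 3.2 From two sums to one staircase

**Definition 1.** *A staircase is a table $D:\{0,\dots,p\}\times\{0,\dots,n\}\to\{0,1\}$ such that $D(i,k)$ is non-decreasing in $i$ and non-increasing in $k$. Its widths and heights are*

$$\mathrm{wd}_k(D)=\max\{2^{-i}:D(i,k)=1\},\qquad \mathrm{ht}_i(D)=\max\{2^k:D(i,k)=1\}.$$

By monotonicity and (1), we have $\mathrm{wd}_k(D)=\sum_i a_iD(i,k)$ and $\mathrm{ht}_i(D)=\sum_k c_kD(i,k)$. Therefore

$$\sum_{k=0}^n c_k\,\mathrm{wd}_k(D)=\sum_{i,k}a_ic_kD(i,k)=\sum_{i=0}^p a_i\,\mathrm{ht}_i(D).\tag{3}$$

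Monotonicity also gives

$$\mathrm{wd}_k(D)\ge2^{-i}\iff D(i,k)=1\iff \mathrm{ht}_i(D)\ge2^k.\tag{4}$$

A median of $T$ numbers reaches a threshold exactly when at least $T/2$ of the numbers do. So the entrywise median of $T$ staircases is a staircase, and by (4) its widths and heights are the medians of their widths and heights.

## 4 Algorithms

### 4.1 The table of oracle answers

Both algorithms perform $T$ independent rounds. Round $t$ draws a uniform $h_t\in H_{\rm xor}(n,n)$. Let $C_k^t$ be the set of assignments on which the first $k$ coordinates of $h_t$ vanish. Then $\mathbb F_2^n=C_0^t\supseteq\dots\supseteq C_n^t$. Define

$$D_t(i,k)=\begin{cases}1&\text{if }S_i\cap C_k^t\ne\emptyset,\\0&\text{otherwise.}\end{cases}$$

This table is a staircase. An entry asks whether $F$, conjoined with $k$ parity constraints, has a witness of weight at least $2^{-i}$. It costs one call to the NP oracle of [2].

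### 4.2 Two ways to read the table: WISH and SWITCH

The width $\mathrm{wd}_k(D_t)$ is the largest weight of a witness in $C_k^t$, rounded down to a power of two. The height $\mathrm{ht}_i(D_t)$ is $2^k$ for the largest number $k$ of constraints that some element of $S_i$ survives. The algorithms of [2] can therefore be written as follows.

> **Algorithm 1** WISH$(F,\rho,\delta)$
>
> 1. Set $T=\lceil128\ln(2n/\delta)\rceil$ and draw $h_1,\dots,h_T$.
> 2. For all $t$ and $0\le k\le n$, find $\mathrm{wd}_k(D_t)$ by binary search on $i$.
> 3. Let $\widehat q_k$ be the median of $\mathrm{wd}_k(D_1),\dots,\mathrm{wd}_k(D_T)$.
> 4. Return $\sqrt2\sum_{k=0}^n c_k\widehat q_k$.

> **Algorithm 2** SWITCH$(F,\rho,\delta)$
>
> 1. Set $T=\lceil128\ln(4p/\delta)\rceil$ and draw $h_1,\dots,h_T$.
> 2. For all $t$ and $0\le i\le p$, find $\mathrm{ht}_i(D_t)$ by binary search on $k$.
> 3. Let $\widehat\tau_i$ be the median of $\mathrm{ht}_i(D_1),\dots,\mathrm{ht}_i(D_T)$.
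> 4. Return $\sqrt2\sum_{i=0}^p a_i\widehat\tau_i$.

Two details differ from the printed pseudocode of [2].

- We use $k$ constraints for $\widehat q_k$, as do [5] and the prose of [2]. The pseudocode has $k+1$, which is an indexing slip: for a formula with one witness and odd $T$, it would return 0 with probability $1/2$.
- The original SWITCH spends $\mathcal O(p)$ further calls to set $\widehat\tau_i=\tau_i$ whenever $\tau_i\le1$. This step is unnecessary, and our proof covers the algorithm with or without it.

Let $D$ be the entrywise median of $D_1,\dots,D_T$. By Section 3.2, $\widehat q_k=\mathrm{wd}_k(D)$ and $\widehat\tau_i=\mathrm{ht}_i(D)$. Equation (3) becomes

$$\sum_{k=0}^n c_k\widehat q_k=\sum_{i=0}^p a_i\widehat\tau_i.\tag{5}$$

So on the same $h_1,\dots,h_T$, Algorithms 1 and 2 return the same number.

### 4.3 One analysis for both algorithms

By (5), it is enough to compare $\widehat\tau_i$ with $\tau_i$. We start with one entry of one table. A large set is likely to survive $k$ constraints, and a small set is likely to be eliminated.

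**Lemma 1.** *Let $S\subseteq\mathbb F_2^n$, let $k\ge0$, and let $h$ be uniform in $H_{\rm xor}(n,k)$.*

*(a) If $|S|\ge2^k$, then $\Pr[0\in h(S)]\ge9/16$.*

*(b) If $|S|<2^{k-1}$, then $\Pr[0\notin h(S)]\ge9/16$.*

Taking medians amplifies this advantage. Since the tables are monotone, we need to control only two entries in each row, or alternatively two in each column.

**Lemma 2.** *For every $T\ge1$, with probability at least $1-2\min(n,p+1)\,e^{-T/128}$,*

$$\tau_i/2\le\widehat\tau_i\le2\tau_i\qquad\text{for all }0\le i\le p.\tag{6}$$

Combining this with (2) and (5) gives both theorems of [2].

**Theorem 1.** *WISH makes $\mathcal O(n\log(p)\log(n/\delta))$ oracle calls, and SWITCH makes $\mathcal O(p\log(n)\log(p/\delta))$ oracle calls. For each of them, the output lies in $[\rho(F)/(2\sqrt2),\,2\sqrt2\,\rho(F)]$ with probability at least $1-\delta$.*

### 4.4 On the role of 3-wise independence

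The following example is not used in the proof. It explains why we rely on linearity: the bound in Lemma 1(a) does not follow from 3-wise independence of the survival events alone.

Take $k=4$ and $|S|=16$. Let the number of survivors be $16$, $2$ or $1$ with respective probabilities $\frac1{4096}$, $\frac{1800}{4096}$ and $\frac{480}{4096}$, and $0$ otherwise. Given their number, choose the survivors uniformly. A fixed triple, pair or point then survives with probability

$$\frac1{4096}=16^{-3},\qquad\frac{1+15}{4096}=16^{-2},\qquad\frac{1+225+30}{4096}=16^{-1},$$

respectively. The survival events are thus 3-wise independent, with the right marginals. Yet there is a survivor with probability only $\frac{2281}{4096}<\frac9{16}$.

## 5 Conclusion

WISH and SWITCH measure the area of the same random staircase, one by rows and the other by columns. This accounts for their common guarantee and for the exchange of $n$ and $p$ in their costs. The factor $2\sqrt2$ combines one rounding of the weights with a factor-two estimate of the tails, and that estimate follows from merging two buckets and counting collisions.

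## Appendix

### Proof of Lemma 1

Put $M=2^{k+1}$. Let $g:\sigma\mapsto A\sigma+b$ be uniform in $H_{\rm xor}(n,k+1)$, and let $X=|g(S)|$ be the number of buckets occupied by $S$.

Fix distinct buckets $y,z\in\mathbb F_2^{k+1}$, and a linear surjection $B:\mathbb F_2^{k+1}\to\mathbb F_2^k$ with kernel $\{0,y+z\}$. The columns of $A$ and the vector $b+y$ are independent and uniform, hence so are their images under $B$. The map $\sigma\mapsto B(g(\sigma)+y)$ is therefore distributed as $h$. It vanishes exactly when $g(\sigma)\in\{y,z\}$.

Thus $\Pr[0\notin h(S)]$ is the probability that $y$ and $z$ are both unoccupied. Averaging over all pairs $y\ne z$ gives

$$\Pr[0\notin h(S)]=\mathbb E\left[\Big(1-\frac XM\Big)\Big(1-\frac X{M-1}\Big)\right].\tag{7}$$

*(b)* Here $4X\le4|S|<M$, so $4X\le M-1$. Both factors in (7) are at least $3/4$.

*(a)* Passing to a subset, we may assume $|S|=M/2$. Then $x=X/M\le1/2$, so the product in (7) is at most $(1-x)^2\le1-\frac32x$. The number $X$ is at least $|S|$ minus the number of colliding pairs in $S$. The usual collision count for universal hashing [3] gives

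$$\mathbb E[X]\ge\frac M2-\binom{M/2}2\frac1M\ge\frac{3M}8.$$

Hence $\Pr[0\in h(S)]\ge\frac32\cdot\frac38=\frac9{16}$. ∎

### Proof of Lemma 2

Call an entry $(i,k)$ *large* if $\tau_i\ge2^k$, and *small* if $\tau_i<2^{k-1}$. Round $t$ is *right* on a large entry if $D_t(i,k)=1$, and on a small entry if $D_t(i,k)=0$. A large or small entry *fails* if at most $T/2$ rounds are right on it.

By Lemma 1, each round is right on such an entry with probability at least $\frac12+\frac1{16}$. By Hoeffding's inequality, the entry fails with probability at most $e^{-T/128}$.

Consider a line of the table, obtained by fixing $i$ or fixing $k$. Order it in the direction in which every $D_t$ is non-increasing, that is, by increasing $k$ or by decreasing $i$. A round that is right on the last large entry of the line is right on all its large entries. A round that is right on the first small entry is right on all its small entries. So the line contains a failure with probability at most $2e^{-T/128}$.

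The $p+1$ lines with fixed $i$ cover the table. So do the $n+1$ lines with fixed $k$, and no entry with $k=0$ can fail, since $C_0^t=\mathbb F_2^n$. Hence some entry fails with probability at most $2\min(n,p+1)e^{-T/128}$.

Suppose that no entry fails. Then the median table $D$ is 1 on large entries and 0 on small ones.

- If $\tau_i>0$, the entry $(i,\lfloor\log_2\tau_i\rfloor)$ is large, so $\widehat\tau_i\ge\tau_i/2$. This is trivial if $\tau_i=0$.
- If $\widehat\tau_i=2^k$, the entry $(i,k)$ is not small, so $\widehat\tau_i\le2\tau_i$. This is trivial if $\widehat\tau_i=0$.

This proves (6). ∎

### Proof of Theorem 1

A width has $p+2$ possible values and a height has $n+2$. So WISH makes at most $T(n+1)\lceil\log_2(p+2)\rceil$ calls, and SWITCH makes at most $T(p+1)\lceil\log_2(n+2)\rceil$. With the respective values of $T$, these are the stated bounds.

For WISH we have $2ne^{-T/128}\le\delta$. For SWITCH we have $2(p+1)e^{-T/128}\le4pe^{-T/128}\le\delta$. In both cases, Lemma 2 gives (6) with probability at least $1-\delta$. Together, (6) and (2) yield

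$$\frac{\rho(F)}4\ \le\ \sum_{i=0}^p a_i\widehat\tau_i\ \le\ 2\rho(F).$$

By (5), either algorithm returns $\sqrt2$ times this sum, which lies in $[\rho(F)/(2\sqrt2),\,2\sqrt2\,\rho(F)]$. ∎

**Variants.** Replacing some $\widehat\tau_i$ by the exact value $\tau_i$ preserves (6), so the theorem also holds for SWITCH with its original treatment of $\tau_i\le1$. For even $T$, the proof works with either middle value as the median, and on the same event that no entry fails. The outputs are monotone in the medians, so any value between the two middle ones works as well.
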